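# Approximating Increasing Star-shaped Functions by Finitely Many Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an increasing function on $\mathbb R^n_+$ which is star-shaped with respect to infinity (an ISSI function) can be approximated on the whole orthant, with uniformly small relative error, by the maximum of finitely many concave functions. For $n=1$ and $n=2$ every factor $1+\varepsilon$, $0<\varepsilon\le1$, can be reached. The worst-case number of concave pieces is of order $\varepsilon^{-1}$ for $n=1$, and it lies between constant multiples of $\varepsilon^{-2}$ and $\varepsilon^{-2}\ln^2(8/\varepsilon)$ for $n=2$. For each $n\ge3$ there is a continuous ISSI function for which no finite number of pieces improves on the factor $n+1$ given by a single concave function.

**Key words:** Abstract convexity, Colouring, Increasing function, Piecewise concave function

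## 1. Introduction

A non-convex problem becomes much easier when it can be split into a short list of convex ones. For instance, if the objective is the maximum of $N$ concave functions, then its maximum over any convex set is found by solving $N$ convex programs. It is therefore useful to know which classes of functions admit such a description, at least approximately.

This paper deals with the ISSI functions of Rubinov and Andramonov [13]. They represent an ISSI function as the supremum of a family of min-type functions $\min(\min_i l_ix_i,c)$, each of which is concave. In general the family must be infinite, even for an approximate representation. This is already so for $\sqrt x$, although $\sqrt x$ is itself concave. We ask whether finitely many *arbitrary* concave functions are enough. Since the class is invariant under rescaling of the variables and of the values, we measure the error by a ratio. Let $N_n(\alpha)$ be the least $N$ such that every ISSI function $f$ of $n$ variables satisfies

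$$\max_{j\le N}g_j\le f\le\alpha\max_{j\le N}g_j\quad\text{on }\mathbb R^n_+$$

for some concave $g_1,\dots,g_N$. If there is no such $N$, put $N_n(\alpha)=\infty$.

For one piece the answer is classical. The least concave majorant of an ISSI function of one variable exceeds it by a factor of at most 2 (see Peetre [12]), and Carathéodory's theorem gives the factor $n+1$ for $n$ variables. Maxima of concave functions were studied by Zangwill [16]. Bunin [3] uses them for additive approximation on bounded sets, and Magnanti and Stratila [10] obtain relative piecewise linear approximations of separable concave functions. In both cases the number of pieces grows with the range of the variables. We have not found the question above in the literature.

We show that the answer changes abruptly between two and three variables. With an absolute constant $c>0$, and for all $0<\varepsilon\le1$,

$$\frac c\varepsilon\le N_1(1+\varepsilon)\le\frac{60}\varepsilon,\qquad \frac c{\varepsilon^2}\le N_2(1+\varepsilon)\le\frac{10^6}{\varepsilon^2}\ln^2\frac8\varepsilon$$

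(Theorems 4.1 and 6.1). We do not know whether the logarithmic factor is needed. For $n\ge3$, on the other hand,

$$N_n(\alpha)=\begin{cases}\infty,&1\le\alpha<n+1,\\ 1,&\alpha\ge n+1.\end{cases}$$

One continuous function defeats all factors below $n+1$, and it does so on every cube $(0,r)^n$ (Theorem 7.1). Finite approximation returns in all dimensions if the elasticities of the positively homogeneous extension of $f$ are bounded away from zero (Theorem 8.1).

The proofs turn the problem into one of colouring points in $\mathbb R^{n+1}$. The link between colourings and coverings by convex sets is well known (see [11]). The case $n=2$ rests on planarity, as do Schnyder's theory of three-dimensional orders [15] and the study of orthogonal surfaces and their flats [8]. Here we must also handle points with equal or nearly equal coordinates. For $n\ge3$ we adapt the random construction of Chen, Pach, Szegedy and Tardos [4] to Scarf's primitive sets [14]. A similar break between dimensions three and four is known for decomposing coverings by orthants (see [9, 5]). A related colouring theorem for facets of polytopes of dimension at least five is proved in [6].

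## 2. Preliminaries

Vectors are compared coordinate-wise, and $x\ll y$ means that $x_i<y_i$ for all $i$. We write $e_i$ for the unit vectors and $\mathbf 1=(1,\dots,1)$. An *antichain* is a set in which no two distinct points are comparable. Throughout, $d=n+1$ and $K=\mathbb R^n_+\times(0,+\infty)$.

DEFINITION 2.1. A function $f:\mathbb R^n_+\to\mathbb R$ is *ISSI* if $x\le y$ implies $f(x)\le f(y)$, and $f(\lambda x)\ge\lambda f(x)$ for all $x\in\mathbb R^n_+$ and $\lambda\in[0,1]$.

For a function $g$ on a convex set $Q\subset\mathbb R^n_+$, put $\hat g(x,s)=sg(x/s)$ for $s>0$, $x/s\in Q$. This extension is positively homogeneous of degree one, and it is concave if $g$ is concave. We shall use the following fact ([1]; see also [13, Theorem 4.1]): *a function $f$ on $\mathbb R^n_+$ is ISSI if and only if $\hat f$ is nonnegative and increasing on $K$.*

DEFINITION 2.2. Let $\alpha\ge1$. Concave functions $g_1,\dots,g_N:Q\to\mathbb R$ form an *$\alpha$-approximation* of $f$ on $Q$ if $\max_jg_j\le f\le\alpha\max_jg_j$ on $Q$.

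Our lower bounds hold for arbitrary concave pieces. The pieces in our upper bounds are also nonnegative and increasing, hence ISSI.

We need two elementary lemmas.

LEMMA 2.1. *Let $A\subset\mathbb R^d$ and $z\in\operatorname{conv}A$. Then $z\ge z'$ for some convex combination $z'$ of at most $d$ points of $A$.*

*Proof:* We may assume that $A$ is finite. Take the largest $t\ge0$ with $z'=z-t\mathbf 1\in\operatorname{conv}A$. Then $z'$ lies in a supporting hyperplane of $\operatorname{conv}A$. Apply Carathéodory's theorem in this hyperplane. □

LEMMA 2.2. *Suppose that arrows are drawn between distinct points of a finite set, and fewer than $D$ arrows leave each point, where $D$ is an integer. Then the set can be coloured with $2D$ colours so that the ends of each arrow have different colours.*

*Proof:* Every nonempty subset contains a point with fewer than $2D$ neighbours in that subset. Remove such a point and use induction. □

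## 3. Concave pieces and colourings

In this section we relate approximations of $f$ to colourings of the set $\{x\in K:\hat f(x)\ge1\}$.

PROPOSITION 3.1. *Let $f$ be ISSI, $q,\beta\ge1$ and $V_1,\dots,V_N\subset K$. Assume that*

*(a) $\hat f\ge1/\beta$ on each set $\operatorname{conv}V_j$;*

*(b) if $x\in K$ and $\hat f(x)=1$, then $v\le qx$ for some $v\in V_1\cup\dots\cup V_N$.*

*Then $f$ has a $q\beta$-approximation on $\mathbb R^n_+$ by $N$ nonnegative increasing concave functions.*

*Proof:* For $x\in K$ put

$$G_j(x)=\sup\{\mu>0:\ \mu z\le x\text{ for some }z\in\operatorname{conv}V_j\},$$

where $\sup\emptyset=0$. If $\mu z\le x$, then $\mu/\beta\le\hat f(\mu z)\le\hat f(x)$ by (a). So $G_j\le\beta\hat f$. The function $G_j$ is increasing and positively homogeneous. It is superadditive because $\operatorname{conv}V_j$ is convex, and hence it is concave. If $\hat f(x)>0$, then (b) applied to $x/\hat f(x)$ gives $\max_jG_j(x)\ge\hat f(x)/q$. Thus the functions $g_j=G_j(\cdot,1)/\beta$ have the required properties. □

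COROLLARY 3.1. $N_n(n+1)=1$.

*Proof:* Take $V_1=\{x\in K:\hat f(x)\ge1\}$ and $q=1$. In a convex combination of at most $d$ points, some weight is at least $1/d$. By Lemma 2.1, condition (a) holds with $\beta=d$. □

For $q>1$ let $\Gamma_q=\{0\}\cup\{q^k:k\in\mathbb Z\}$.

PROPOSITION 3.2. *Let $q>1$ and $\beta\ge1$. Assume that every finite antichain $V\subset\Gamma_q^d$ has a colouring with $N$ colours and the following property: for each convex combination $z$ of at most $d$ points of one colour, there is $u\in V$ with $u\le\beta z$. Then $N_n(q\beta)\le N$.*

*Proof:* Let $f$ be ISSI and $U=\{v\in K\cap\Gamma_q^d:\hat f(v)\ge1\}$. Rounding the coordinates of $x$ upwards shows that $U$ satisfies (b).

Let $F\subset U$ be finite. Colour its minimal elements as in the assumption, and give each remaining point the colour of a minimal element below it. By Lemma 2.1 and the monotonicity of $\hat f$, we have $\hat f\ge1/\beta$ on the convex hull of each colour class.

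The set $U$ is countable. Exhaust it by finite sets and pass to a subsequence along which the colour of every point is eventually constant. A convex combination involves only finitely many points, so the classes of the limit colouring satisfy (a). Now apply Proposition 3.1. □

Lower bounds come from the reverse observation. For a nonempty set $V$ of positive vectors in $\mathbb R^d$, consider the supremum of min-type functions

$$f_V(x)=\sup_{v\in V}\min\Big(\frac{x_1}{v_1},\dots,\frac{x_n}{v_n},\frac1{v_d}\Big).\tag{1}$$

If $f_V$ is finite, then it is ISSI, and $\hat f_V(x)=\sup_{v\in V}\min_{i\le d}x_i/v_i$.

Let $g_1,\dots,g_N$ be an $\alpha$-approximation of $f_V$ on $Q$. Since $\hat f_V(v)\ge1$ on $V$, we can give each $v\in V$ with $(v_1,\dots,v_n)/v_d\in Q$ a colour $j$ such that $\hat g_j(v)\ge1/\alpha$. The concavity of $\hat g_j$ then implies that

$$\hat f_V(z)\ge1/\alpha\quad\text{for every convex combination }z\text{ of points of one colour.}\tag{2}$$

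PROPOSITION 3.3. *For each $n$ there is $c_n>0$ such that $N_n(1+\varepsilon)\ge c_n\varepsilon^{-n}$ for $0<\varepsilon\le1$.*

*Proof:* Let $m\ge d$, and let $V$ consist of the $\binom{m-1}n$ positive integer vectors in $\mathbb R^d$ with coordinate sum $m$. If $f_V$ has an $\alpha$-approximation on $\mathbb R^n_+$ with fewer than $|V|$ pieces, then two distinct points $v,w\in V$ have the same colour. Take $z$ on the segment $[v,w]$ with $\|z-v\|_\infty=1/2$.

For each $u\in V$, the vector $u-z$ has coordinate sum zero and a coordinate of modulus at least $1/2$. So it has a coordinate which is at least $1/(2n)$. Hence $\hat f_V(z)\le1-1/(2nm)$, and (2) gives $\alpha>1+1/(2nm)$.

For small $\varepsilon$, take $m=\lfloor1/(2n\varepsilon)\rfloor$. For the remaining $\varepsilon$, use $N_n\ge1$. □

## 4. Functions of one variable

THEOREM 4.1. *For $0<\varepsilon\le1$ we have $c_1/\varepsilon\le N_1(1+\varepsilon)\le60/\varepsilon$.*

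*Proof:* Only the upper bound remains to be proved. Put $R=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $q=2^{1/R}$, so that $q^2\le2^\varepsilon\le1+\varepsilon$. We verify the assumption of Proposition 3.2 with $\beta=q$ and $N=20R$.

List a finite antichain in $\Gamma_q^2$ as $v^k=(a_k,b_k)$, with $a_k$ strictly increasing and $b_k$ strictly decreasing. Then $a_{k+1}\ge qa_k$ and $b_k\ge qb_{k+1}$. For $k<l$, draw an arrow from $l$ to $k$ if $l-k<R$, or if

$$a_{k+r}-a_k>\frac{ra_l}{4R}\quad\text{for some }1\le r\le l-k.\tag{3}$$

For $k>l$, define arrows in the same way after interchanging the coordinates and reversing the numbering.

Fix $l$. We count the indices $k<l$ satisfying (3) by the covering argument of the one-sided maximal inequality. Take the least such $k$ and a corresponding interval $[k,k+r)$. Then take the least such index which is not yet covered, and so on. These intervals are disjoint, and the increments $a_{k+r}-a_k$ over them add up to at most $a_l$. By (3), their total length is less than $4R$.

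Thus fewer than $5R$ arrows leave $l$ in each direction. Lemma 2.2 gives a colouring with $20R$ colours.

Let $z=(1-\lambda)v^k+\lambda v^l$, where $k\ne l$ have the same colour and $0\le\lambda\le1/2$. By symmetry we may assume that $k<l$. There is no arrow from $l$ to $k$, so $l-k\ge R$ and $a_l\ge2a_k$. Put $r=\lfloor2R\lambda\rfloor\le R$. Since (3) fails,

$$a_{k+r}\le a_k+\lambda a_l/2\le a_k+\lambda(a_l-a_k)=z_1.$$

Since $4^{-\lambda}\le1-\lambda$ on $[0,1/2]$, we also have

$$b_{k+r}\le q^{-r}b_k\le q\,4^{-\lambda}b_k\le qz_2.$$

So $v^{k+r}\le qz$. □

## 5. Antichains in the three-dimensional lattice

This section contains the part of the case $n=2$ which depends on planarity.

For a nonempty finite set $S\subset\mathbb Z^3$, define $S^-\in\mathbb Z^3$ as follows. If all points of $S$ have the same $i$th coordinate, then $S^-_i$ is this coordinate. Otherwise $S^-_i=\max_{v\in S}v_i-1$.

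PROPOSITION 5.1. *Let $P\subset\mathbb Z^3$ be a finite antichain and $W=\{x\in\mathbb Z^3:x\ge v\text{ for some }v\in P\}$. Then $P$ can be coloured with $192$ colours so that $S^-\in W$ for every monochromatic set $S$ with $1\le|S|\le3$.*

*Proof:* There is nothing to prove for single points. We treat pairs first and then triples.

For $v\in\mathbb Z^3$ write $v'=(v_2,v_3)$. For $c\in\mathbb Z^2$ put

$$h(c)=\min\{t:(t,c)\in W\}\in\mathbb Z\cup\{+\infty\}.$$

The function $h$ is decreasing in the wide sense. Take a lattice rectangle containing all $v'$ with $v\in P$. Join two of its points if their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. This graph is planar.

Call the connected components of the level sets of $h$ in this graph *regions*. Contracting each region gives another planar graph. By the four colour theorem [2], the regions can be coloured with four colours so that adjacent regions differ. Let $\chi_1(v)$ be the colour of the region containing $v'$. Define $\chi_2$ and $\chi_3$ in the same way for the other two directions, and put $\chi=(\chi_1,\chi_2,\chi_3)$.

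Let $S=\{v,w\}\subset P$ be a pair with $S^-\notin W$. We claim that $\chi(v)\ne\chi(w)$. Each of the two points exceeds the other in some coordinate, so one of them exceeds the other in exactly one coordinate. By symmetry, assume that $v_1>w_1$ and $v'\le w'$; note that $v'\ne w'$. Then $S^-=(v_1-1,c)$, where

$$v'\le c\le w',\qquad w'-c\in\{(1,0),(0,1),(1,1)\}.$$

Since $S^-\notin W$, we have $h(c)\ge v_1\ge h(v')$. By monotonicity, $h=v_1$ on the lattice rectangle between $v'$ and $c$. So these two points lie in one region. The point $w'$ is adjacent to $c$, and it lies in a different region because $h(w')\le w_1<v_1$. Hence $\chi_1(v)\ne\chi_1(w)$, which proves the claim.

Call a triple $S\subset P$ *bad* if $\chi$ is constant on it and $S^-\notin W$. Let $b$ be the coordinate-wise maximum of a bad triple $S$. For each pair $S_0\subset S$ we have $S_0^-\in W$, so $S_0^-$ exceeds $S^-$ in some coordinate $i$. This is possible only if both points of $S_0$ have $i$th coordinate $b_i$ and the third point has a smaller one. The three pairs therefore give three different coordinates. So $S=\{s^1,s^2,s^3\}$, where $s^i$ is smaller than $b$ in the $i$th coordinate and equal to $b$ in the other two. It follows that

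$$b-\mathbf 1=S^-\notin W,\qquad b-\mathbf 1+e_i=(S\setminus\{s^i\})^-\in W\quad(i=1,2,3).$$

Thus $b-\mathbf 1$ is a maximal element of $\mathbb Z^3\setminus W$.

A point of an antichain in $\mathbb Z^3$ is determined by any two of its coordinates. Applied to the maximal elements of $\mathbb Z^3\setminus W$, this shows that $i$ and $s^i$ determine $b$. Applied to $P$, it shows that $b$ determines $S$. So, for each $i$, a point of $P$ plays the role of $s^i$ in at most one bad triple.

Join $s^1$ to $s^2$ in every bad triple. The resulting graph has degrees at most 2, so it has a proper colouring $\chi_0$ with three colours. The colouring $(\chi_0,\chi)$ uses $3\cdot4^3=192$ colours and has the required property. □

## 6. Functions of two variables

We shall apply Proposition 5.1 to the orders of magnitude of the coordinates. A second colouring is needed for points whose coordinates have the same order of magnitude without being equal.

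Let $V\subset\mathbb R^3_+$ be a finite antichain and let $M$ be a positive integer. Suppose that $t\mapsto\bar t$ is a nondecreasing map from the set of coordinates of the points of $V$ into $\mathbb Z$, and that each integer has at most $M$ preimages. Write $\bar v=(\bar v_1,\bar v_2,\bar v_3)$.

DEFINITION 6.1. A point $u\in V$ is a *witness* for a nonempty set $S\subset V$ if, for each $i$,

$$\bar u_i<\max_{v\in S}\bar v_i\qquad\text{or}\qquad u_i\le\min_{v\in S}v_i.$$

PROPOSITION 6.1. *The set $V$ can be coloured with $4608M^2$ colours so that every monochromatic set $S$ with $1\le|S|\le3$ has a witness.*

*Proof:* A single point is its own witness, so we consider only sets with $|S|\ge2$. Let $P$ be the set of minimal elements of $\{\bar v:v\in V\}$, and let $\tau$ be its colouring from Proposition 5.1.

We divide $V$ into four parts $B_1,B_2,B_3,A$ and choose for each $v$ a point $\pi(v)\in P$ with $\pi(v)\le\bar v$. If $\pi(v)$ can be chosen smaller than $\bar v$ in at least two coordinates, we do so, and we put $v$ into one part $B_i$ such that $\pi(v)_j<\bar v_j$ for both $j\ne i$. The remaining points form $A$, and for them $\pi(v)$ is chosen arbitrarily.

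The final colour of $v$ consists of $\tau(\pi(v))$ and a second colour, defined below. The four parts use disjoint sets of second colours, so every monochromatic set lies in one part.

*Step 1: the first colour.* Let $\tau\circ\pi$ be constant on $S$, where $|S|\le3$. By Proposition 5.1 there is $u\in V$ with $\bar u\le\pi(S)^-$. By the definition of $\pi(S)^-$, we have $\bar u_i<\max_{v\in S}\bar v_i$ unless all the numbers $\pi(v)_i$ and $\bar v_i$, $v\in S$, are equal. If this exception occurs for no $i$, then $u$ is a witness. For $S\subset B_i$ it can occur only in the $i$th coordinate.

It therefore remains to find witnesses for monochromatic sets $S\subset B_i$ on which $\bar v_i$ is constant, and for monochromatic sets $S\subset A$ on which some coordinate of $\bar v$ is constant.

*Step 2: the parts $B_i$.* By symmetry, let $i=1$. The points of $B_1$ with a given first coordinate can be listed so that the second coordinate strictly increases and the third strictly decreases. As the second colour of $v$, take its position in this list modulo $2M$, together with the rank of $v_1$ among the preimages of $\bar v_1$. This uses $2M^2$ colours.

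If $S\subset B_1$ is monochromatic and $\bar v_1$ is constant on $S$, then $S$ lies in one list. Take $v,w\in S$ with $v$ before $w$. They are at least $2M$ positions apart. Let $u$ be the point $M$ positions after $v$. No $M+1$ distinct numbers have the same image, so $\bar u_3<\bar v_3$ and $\bar u_2<\bar w_2$. Also $u_1$ is the common first coordinate of $S$. Hence $u$ is a witness.

*Step 3: the part $A$.* For distinct $v,w\in A$, draw an arrow from $w$ to $v$ if, for some $i$, we have $\bar v_i=\bar w_i$ and $v_i\le w_i$, and there is no $u\in V$ such that

$$u_i\le v_i,\qquad\bar u_j<\max(\bar v_j,\bar w_j)\quad\text{for both }j\ne i.\tag{4}$$

We count the arrows leaving $w$. A point of $V$ is determined by two of its coordinates. So there are fewer than $3M^2$ points $v\ne w$ such that $\bar v$ and $\bar w$ agree in at least two coordinates.

For every other arrow, $\bar v$ and $\bar w$ agree only in the coordinate $i$. Since $v,w\in A$, neither of $\bar v,\bar w$ is smaller than the other in both remaining coordinates. Thus

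$$\bar v_j>\bar w_j,\qquad\bar v_k<\bar w_k,\qquad\text{where }\{i,j,k\}=\{1,2,3\}.$$

There are six choices of $(i,j,k)$, and then at most $M$ choices of $v_i$. Fix these. If two corresponding arrows end at $v$ and $u$, and $\bar u_j<\bar v_j$, then $u$ satisfies (4). This contradicts the existence of the arrow to $v$. So all these ends have the same value $\bar v_j$, and there are at most $M$ of them.

Altogether, fewer than $9M^2$ arrows leave $w$. Lemma 2.2 gives a second colouring of $A$ with $18M^2$ colours.

Let $S\subset A$ be monochromatic, with $\bar v_i$ constant on $S$. Choose $v\in S$ with the least $i$th coordinate, and let $w$ be another point of $S$. There is no arrow from $w$ to $v$, so some $u$ satisfies (4). This $u$ is a witness for $S$.

The total number of colours is $192\,(3\cdot2M^2+18M^2)=4608M^2$. □

THEOREM 6.1. *For $0<\varepsilon\le1$ we have*

$$c_2\,\varepsilon^{-2}\le N_2(1+\varepsilon)\le10^6\,\varepsilon^{-2}\ln^2(8/\varepsilon).$$

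*Proof:* The lower bound is contained in Proposition 3.3. Put

$$q=1+\frac\varepsilon3,\qquad\delta=\frac\varepsilon8,\qquad M=\Big\lceil\frac4\varepsilon\ln\frac8\varepsilon\Big\rceil\le\frac5\varepsilon\ln\frac8\varepsilon.$$

Then $q^M\ge1/\delta$, $q(1-2\delta)\ge1$ and $q^2\le1+\varepsilon$.

Let $V\subset\Gamma_q^3$ be a finite antichain. For $t=q^k$ put $\bar t=\lfloor k/M\rfloor$, and let $\bar0$ be an integer smaller than all the other values which occur. Divide $V$ into eight classes according to the parities of $\bar v_1,\bar v_2,\bar v_3$. For $u,v$ in one class,

$$\bar u_i<\bar v_i\implies u_i\le\delta v_i.\tag{5}$$

Colour each class by Proposition 6.1, using separate colours for different classes.

Let $z$ be a convex combination of at most three points of one colour. Let $S$ consist of those points whose weights are at least $\delta$. Their total weight is at least $1-2\delta$. Take a witness $u$ for $S$ in the same class, and fix $i$.

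If $\bar u_i<\bar v_i$ for some $v\in S$, then $u_i\le\delta v_i\le z_i$ by (5). Otherwise $u_i\le\min_{v\in S}v_i$, and so $(1-2\delta)u_i\le z_i$. In both cases $u_i\le qz_i$. Proposition 3.2 with $\beta=q$ gives

$$N_2(1+\varepsilon)\le8\cdot4608M^2\le10^6\varepsilon^{-2}\ln^2(8/\varepsilon).\qquad\square$$

REMARK 6.1. If $g_1,\dots,g_N$ form an $\alpha$-approximation of $f$ on $\mathbb R^n_+$, then for every nonempty convex set $X\subset\mathbb R^n_+$,

$$\max_j\sup_Xg_j\le\sup_Xf\le\alpha\max_j\sup_Xg_j.$$

So for $n\le2$ the approximate maximization of $f$ reduces to convex programs whose objectives do not depend on $X$, and whose number depends only on the accuracy. This is an existence statement; we make no claim about the cost of computing the $g_j$.

## 7. Functions of three or more variables

In this section $n\ge3$ and $m=d-2\ge2$. We use Scarf's notion of a primitive set [14] in the following form.

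DEFINITION 7.1. Let $u^1,\dots,u^L\in\mathbb Z^d$. Indices $k(1),\dots,k(d)$ form a *primitive set* if the vector $b$ with $b_i=u_i^{k(i)}$ has the following properties:

(i) $u_i^{k(j)}<b_i$ for all $j\ne i$;

(ii) there is no $k$ with $u^k\ll b$.

The next lemma adapts the argument of [4], in which the digits of a random coordinate are revealed one at a time. The use of two opposite coordinates is the standard passage from rectangles to orthants (see [5, 7]).

LEMMA 7.1. *For every positive integer $t$ there are $L$ and $y^1,\dots,y^L\in\mathbb Z^m$ with the following property. For the points $u^k=(k,-k,y^k)$, every colouring of $\{1,\dots,L\}$ with $t$ colours has a monochromatic primitive set.*

*Proof:* Consider the alphabet consisting of the following $d$ vectors of $\mathbb Z^m$:

$$\mathbf 1,\quad me_1,\ \dots,\ me_m,\quad a_*=(m+1)e_1-e_2.$$

These letters are distinct and have the same coordinate sum. So each letter exceeds each other letter in some coordinate. Put

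$$\eta=d^{-4td},\qquad T=4td/\eta,\qquad L=2td^T.$$

For $k\le L$ and $s\le T$, choose letters $a^{k,s}$ independently and uniformly at random. Let

$$y^k=\sum_{s=1}^T(d+1)^{T-s}a^{k,s}.$$

Corresponding coordinates of two letters differ by at most $d$, and $d\sum_{r>s}(d+1)^{T-r}<(d+1)^{T-s}$. Hence

$$a^{k,r}=a^{l,r}\ \text{ for all }r<s\quad\text{and}\quad a_i^{k,s}>a_i^{l,s}\quad\implies\quad y_i^k>y_i^l.\tag{6}$$

Fix a set $I\subset\{1,\dots,L\}$ with $|I|\ge L/t$. We estimate the probability that $I$ contains no primitive set.

At stage $s$, condition on the first $s-1$ letters of all the words. These letters divide the indices into at most $d^{s-1}$ classes with a common prefix. In each class, list the elements of $I$ in increasing order and cut the list into consecutive groups of $d$ elements, discarding the remainder. Fewer than $d^T=L/(2t)$ elements are discarded in total. So there are at least $L/(2td)$ groups.

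The *span* of a group consists of all indices of its class between its first and last elements, inclusive. The spans are disjoint, so fewer than $L/(4td)$ of them have more than $4td$ elements. Hence at least $L/(4td)$ groups have spans with at most $4td$ elements.

Call a group $k_0<k_1<\dots<k_{m+1}$ *successful* if the $s$th letter is

- $\mathbf 1$ for $k_0$ and $k_{m+1}$;
- $me_i$ for $k_i$, $1\le i\le m$;
- $a_*$ for all other indices of the span.

We check that a successful group is primitive, with $k(1)=k_{m+1}$, $k(2)=k_0$ and $k(i+2)=k_i$. Property (i) is clear for the first two coordinates. For the others it follows from (6), since $m>1$.

Suppose that $u^k\ll b$. Then $k_0<k<k_{m+1}$, and $k$ is not in the group. If $k$ is in the same class as the group, then its $s$th letter is $a_*$, and (6) gives $y_1^k>y_1^{k_1}=b_3$. If $k$ is in another class, consider the first position where its word differs from the common prefix of the group. There its letter is larger in some coordinate $i$, and (6) gives $y_i^k>y_i^{k_i}=b_{i+2}$. Both cases are contradictory, so (ii) holds.

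Given the earlier stages, the groups with spans of at most $4td$ elements are successful independently, each with probability at least $\eta$. The conditional probability that none is successful is at most

$$(1-\eta)^{L/(4td)}\le e^{-L/T}.$$

Multiplying over the $T$ stages, we see that $I$ contains no primitive set with probability at most $e^{-L}$. There are at most $2^L$ sets $I$. So, for some choice of the letters, every set of at least $L/t$ indices contains a primitive set. This applies to the largest colour class. □

THEOREM 7.1. *Let $n\ge3$. There is a bounded continuous ISSI function $f$ on $\mathbb R^n_+$ such that, for all $r>0$ and $1\le\alpha<n+1$, no finite family of concave functions is an $\alpha$-approximation of $f$ on $(0,r)^n$.*

*Proof:* Divide the integers $2,3,\dots$ into consecutive blocks $I_2,I_3,\dots$, where the length of $I_t$ is the number $L$ given by Lemma 7.1 for $t$ colours. Attach the vectors of that lemma, in their order, to the indices $k\in I_t$, and denote them again by $y^k$. For $k\in I_t$ put

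$$v^k=\big(k!,\ 1/k!,\ t^{y_1^k},\dots,t^{y_{m-1}^k},\ \gamma_t\,t^{y_m^k}\big).$$

Here $\gamma_t>0$ is chosen so large that

$$v_d^k\ge t\max_{i\le n}v_i^k\quad\text{for all }k\in I_t.\tag{7}$$

Within a block, the points $v^k$ are ordered in each coordinate exactly as the points $u^k$ of the lemma. Moreover, $k\ge t$ on $I_t$, so distinct values of a coordinate within this block differ by a factor of at least $t$.

Let $V=\{v^k:k\ge2\}$, and let $f=f_V$ be defined by (1). By (7), the terms of (1) coming from $I_t$ take values in $[0,1/t]$. So $f$ is a uniform limit of finite maxima of bounded continuous functions. Hence it is a bounded continuous ISSI function.

Suppose that $g_1,\dots,g_N$ form an $\alpha$-approximation of $f$ on $Q=(0,r)^n$. Take an integer $t>\max(N,1/r)$. By (7), all the points $v^k$ with $k\in I_t$ receive colours as in (2). Lemma 7.1 gives a monochromatic primitive set $k(1),\dots,k(d)$ in $I_t$. Put

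$$b_i=v_i^{k(i)},\qquad z=\frac1d\sum_{j=1}^dv^{k(j)}.$$

By (i), $v_i^{k(j)}\le b_i/t$ for $j\ne i$. Therefore

$$z\le\frac{1+n/t}{d}\,b.$$

Every point $v^k$ satisfies $v_i^k\ge b_i$ for some $i$. For $k\in I_t$ this is (ii). For later blocks we can take $i=1$, and for earlier blocks $i=2$. Thus $\hat f(b)\le1$, and (2) gives

$$\frac1\alpha\le\hat f(z)\le\frac{1+n/t}{n+1}.$$

Letting $t\to\infty$, we obtain $\alpha\ge n+1$. □

Together with Corollary 3.1, this determines $N_n$ completely for $n\ge3$.

COROLLARY 7.1. *If $n\ge3$, then $N_n(\alpha)=\infty$ for $1\le\alpha<n+1$, and $N_n(\alpha)=1$ for $\alpha\ge n+1$.*

## 8. Functions with elasticities bounded away from zero

The obstruction of Section 7 disappears if $\hat f$ grows at a definite rate in every variable. We assume that, for some $\kappa>0$,

$$\hat f(x)\le\hat f(y)\prod_{i=1}^d\Big(\frac{x_i}{y_i}\Big)^{\kappa}\quad\text{whenever }0\ll x\le y.\tag{8}$$

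For a positive differentiable function $f$, this means that each elasticity $x_i\,\partial_if/f$ is at least $\kappa$ and that their sum is at most $1-\kappa$.

THEOREM 8.1. *Let $n\ge1$, $\varepsilon>0$, and let $f$ be an ISSI function satisfying (8). Then $f$ has a $(1+\varepsilon)$-approximation on $\mathbb R^n_+$ by $M^n$ concave functions, where*

$$M=\Big\lceil\frac{(1+\kappa)\ln d}{\kappa^2\ln(1+\varepsilon)}\Big\rceil.$$

*Proof:* Put $q=1+\varepsilon$. Let $V$ consist of all $v\gg0$ such that $\hat f(v)=1$ and $v_i/v_d=q^{k_i}$ with integers $k_1,\dots,k_n$. Colour $v$ by $(k_1,\dots,k_n)$ modulo $M$. We apply Proposition 3.1 with $\beta=1$.

By (8) and monotonicity, $\hat f$ vanishes at points with a zero coordinate. So $\hat f(x)=1$ implies $x\gg0$. Round the ratios $x_i/x_d$ up to powers of $q$, keeping $x_d$ fixed. This gives $x'$ with $x\le x'\le qx$. Then $x'/\hat f(x')\in V$ and $x'/\hat f(x')\le qx$, so (b) holds.

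Let $v\ne w$ have the same colour, and put $\rho=\max_iw_i/v_i$. Then $w\le\rho v$, and $w_i\le q^{-M}\rho v_i$ for some $i$. By (8), $1\le\rho q^{-\kappa M}$. Hence $\rho\ge d^{1+1/\kappa}$.

Let $z$ be a convex combination of at least two and at most $d$ points of one colour. Let $v$ have the largest weight $1-\lambda$, so that $\lambda\le n/d$. Another point $w$ has weight at least $\lambda/n$. Thus $z\ge(1-\lambda)(v+\lambda w/n)$, and (8) gives

$$\hat f(z)\ge(1-\lambda)(1+\lambda\rho/n)^\kappa.$$

The logarithm of the right-hand side is concave in $\lambda$. It vanishes at $\lambda=0$ and is nonnegative at $\lambda=n/d$. So $\hat f(z)\ge1$, and (a) follows from Lemma 2.1. □

EXAMPLE 8.1. Let $f$ be any ISSI function and $0<\theta<1$. Its weighted geometric mean with a Cobb–Douglas function,

$$f_\theta(x)=f(x)^{1-\theta}(x_1\cdots x_n)^{\theta/d},$$

has the extension $\hat f(x)^{1-\theta}(x_1\cdots x_d)^{\theta/d}$. So $f_\theta$ is ISSI and satisfies (8) with $\kappa=\theta/d$. Now let $n\ge3$ and let $f$ be the function of Theorem 7.1. Every $f_\theta$ has finite approximations with factors arbitrarily close to 1. Yet $f$, which is the pointwise limit of $f_\theta$ as $\theta\to0$, has none with a factor below $n+1$.
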